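# Safe Execution of Decisions among Any Number of Non-Cooperative Vehicles: Sharp Spacing Thresholds and Order-Optimal Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when, and with how much acceleration, an automated vehicle can carry out the commands of a decision layer among neighbors of unknown intent. The ego vehicle is a planar double integrator with exact measurements. It starts on its commanded position, clear of traffic, and must stay farther than $r$ from every neighbor. Any finite number of neighbors may move arbitrarily, with speed at most $V$, acceleration at most $A$ and mutual distance at least $s$. The commanded position also has speed at most $V$. For deterministic causal controllers, safety can be guaranteed if and only if $s>\sqrt3\,r$, and safety with bounded tracking error if and only if $s>2r$. In the latter case we construct a controller, driven by a spiking opinion, whose error is at every instant within $\epsilon$ of that of the best safe position. For $\epsilon\le r/10$, the least acceleration that achieves this is, up to absolute constants,
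$$\min\{A,\;V^2/(s-2r)\}+rV^2/\epsilon^2 .$$
It does not grow with the number of neighbors, and as $s\downarrow 2r$ its limit lies between $A$ and $A+O(rV^2/\epsilon^2)$. Continuous opinion dynamics cannot guarantee safety with bounded error, even against one neighbor. At sufficiently high cruising speed, the controller transfers to a bicycle model with a steering limit.

## 1. Introduction

Nonlinear opinion dynamics describe how an agent forms and revises a preference in continuous time (Bizyaeva et al., 2023). Motivation dynamics couple such a preference to the motion of a robot (Reverdy and Koditschek, 2018). The coupling is hardest to certify in traffic, where the other agents need not cooperate. A vehicle that allows for every behavior of its neighbors may stay safe and still never carry out its decision, which is the freezing problem of Trautman and Krause (2010).

Tang and Xing (2026) combine an opinion with dissipative barrier feedback to merge an ego vehicle between two neighbors. They assume little about these neighbors beyond bounded motion and a safe distance from each other. Their convergence result is local, holds away from the bifurcation of the opinion, and requires the relative velocity of the neighbors to vanish. It gives no quantitative input bound. They identify as open a general framework with performance guarantees for realistic dynamics in dynamic environments. Their assumption suggests a precise form of this question: *if the neighbors promise only to keep their distance from one another, can the ego vehicle execute its decisions, and how agile must it be?*

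Existing guarantees cover parts of this problem. Chernous'ko (1976) keeps a faster evader near a nominal line among point pursuers, with a clearance that shrinks as their number grows. Matveev et al. (2014) and Huber et al. (2022) treat moving obstacles with velocity as the input. The second-order designs of Smaili et al. (2024) and Amani et al. (2026) concern static obstacles. Sinhmar et al. (2026) obtain safety and liveness from decision dynamics, for generic conflicts in which all agents run the same method. Planner–tracker schemes (Herbert et al., 2017) handle bounded acceleration by enlarging the obstacles by a tracking error, which closes narrow gaps. We know of no earlier result that gives both safety and progress among adversarial neighbors with an acceleration bound independent of their number and of the gaps between them.

Inspired by the architecture of Tang and Xing (2026), this paper answers the question for planar motion and equal circular safety zones. Let $r$ be the safe distance and $s$ the spacing kept by the neighbors. Under the bounded-motion and initial conditions of Section 2, the contributions are the following.

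1. For $s>2r$, we construct a safe controller that stays within $\epsilon$ of the best possible tracking error at all times (Theorem 4). Its acceleration exceeds the bound of the neighbors by at most a term independent of $s$ and of their number. The main tool is a soft projection that is exactly safe in arbitrarily narrow gaps and does not amplify the accelerations of the neighbors.
2. For $\epsilon\le r/10$, we show that this acceleration is optimal up to an absolute factor among deterministic causal controllers. In the narrow-gap limit, the coefficient of the neighbors' acceleration is optimal too (Theorem 6).
3. For the same class of controllers, we find the exact spacing thresholds: $\sqrt3\,r$ for safety, and $2r$ for safety with bounded error (Theorem 7). We also show that a discontinuous decision is unavoidable (Theorem 8).

Section 2 states the model and the problem. Section 3 gives the design and its guarantees, Section 4 proves the matching limits, and Section 5 concludes. Two elementary lemmas are in the Appendix.

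## 2. Vehicle model and problem formulation

### 2.1 Vehicle model

As in Tang and Xing (2026), the ego vehicle is a bicycle,
$$\dot x_r=v_r\cos\theta,\quad \dot y_r=v_r\sin\theta,\quad \dot\theta=\frac{v_r}{L}\tan\delta,\quad \dot v_r=a,\quad \dot\delta=\omega, \tag{1}$$
with wheelbase $L$, steering angle $\delta$ and inputs $(a,\omega)$. The controlled point is the front axle, $(x_r,y_r)+L(\cos\theta,\sin\theta)$.

Let $\rho$ and $\eta$ be the longitudinal and lateral unit vectors of the road. All positions below are taken in a frame moving at a constant cruising velocity $v_0\rho$. In this frame the front axle is modeled by
$$\dot p=v,\qquad \dot v=u,\qquad p,v,u\in\mathbb R^2. \tag{2}$$
The theorems concern (2). Corollary 5 returns to (1).

### 2.2 Problem formulation

Fix positive constants $r,s,V,A$. A decision layer supplies a *target* $q(t)$, such as a merging slot weighted by an opinion. The target may ignore the traffic and pass through other vehicles.

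**Assumption 1.** There are finitely many neighbors. Their positions $p_j$ are $C^1$, their velocities $v_j$ are Lipschitz, and for $t\ge0$
$$\|v_j\|\le V,\qquad \|\dot v_j\|\le A\ \text{ a.e.},\qquad \|p_j-p_l\|\ge s\quad(j\ne l).$$

**Assumption 2.** The target is $V$-Lipschitz. Initially $p(0)=q(0)$, $v(0)=0$, and $\|p(0)-p_j(0)\|\ge 2r$ for all $j$.

A *scenario* is a target and a family of neighbors satisfying these assumptions. A *controller* assigns a locally bounded measurable input to each scenario. It must be causal: scenarios that agree on $[0,t]$ receive the same input on $[0,t]$. This covers deterministic feedback with any memory and any sensing range. A guarantee for all scenarios also covers neighbors and targets that react to the ego vehicle, since it applies to whichever trajectories occur.

A controller is *safe* if $\|p-p_j\|>r$ for all $j$, at all times and in all scenarios. It has *bounded error* if $\|p-q\|\le E$ at all times and in all scenarios, for some $E<\infty$.

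When $s>2r$ the safety discs are disjoint, so the distance from the target to the set of safe positions is
$$D(t)=\max_j\,\big(r-\|q(t)-p_j(t)\|\big)_+\le r .$$
No safe vehicle can have an error below $D(t)$, even with unlimited acceleration and knowledge of the future. A controller is *$\epsilon$-accurate* if, in all scenarios,
$$\|p(t)-q(t)\|\le D(t)+\epsilon\qquad\text{for all } t\ge0. \tag{3}$$
In particular, the vehicle is within $\epsilon$ of the commanded slot whenever that slot is free.

The problem is to decide when such controllers exist and to determine $U^*$, the infimum of all $U$ for which some safe, $\epsilon$-accurate controller satisfies $\|u\|\le U$.

## 3. Proposed framework design

In this section $s>2r$ and $0<\epsilon\le r$. Set
$$\gamma=s-2r,\quad h=\frac{\epsilon}{20},\quad \kappa=\min\Big\{\frac\gamma5,\frac h2\Big\},\quad R=r+\frac{3\kappa}2,\quad R_0=\frac{2R}3 .$$
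Then $h\le R/20$ and $R\le1.04\,r$. Write $M_\tau f(t)=\tau^{-1}\int_{t-\tau}^t f$ for a moving average. Bounds on derivatives of Lipschitz functions hold almost everywhere.

The safe point nearest to $q$ is a poor reference. It jumps when $q$ crosses the center of a neighbor, and smoothing it destroys safety in a narrow gap. The design therefore has three stages. An opinion keeps the target away from the centers. A smooth path is then formed among discs of reduced size. Finally, a soft projection restores the full size.

To avoid measuring accelerations, extend $p_j$ to $t<0$ with constant velocity and put $c_j=M_{2\kappa/V}\,p_j$. Lemma 9 and Assumption 1 give
$$\|c_j-p_j\|\le\kappa,\quad \|\dot c_j\|\le V,\quad \|\ddot c_j\|\le\bar A:=\min\{A,V^2/\kappa\},\quad \|c_j-c_l\|\ge s-2\kappa\ge 2R. \tag{4}$$

### 3.1 Spiking opinion

The opinion $z\in\mathbb R$ selects a small offset of the target:
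$$\dot z=\frac{\pi V}{h}\,\mu,\qquad z(0)=0,\qquad b(z)=4h(\cos z,\sin z),\qquad w=q+b(z)-b(0). \tag{5}$$
The decision variable $\mu$ rests at $0$. If $\mu=0$ and $\|w-c_j\|\le2h$ for some $j$, a *spike* starts. Then $\mu$ is set to $1$ if $(w-c_j)^\top b'(z)\ge0$, and to $-1$ otherwise. This value is held for a time $h/(2V)$, during which $z$ changes by $\pi/2$, and then $\mu$ returns to $0$. Spiking opinions were proposed, in continuous form, by Cathcart et al. (2024).

**Lemma 1.** *Consecutive spikes are separated by a rest of length at least $h/(2V)$. At all times,*
$$\|w-c_j\|\ge h,\qquad \|w-q\|\le8h,\qquad \|\dot w\|\le14V .$$

*Proof.* The last two bounds follow from (5), since $1+4\pi<14$.

Initially all distances $\|w-c_j\|$ exceed $3h$. Suppose a spike starts when $n:=w-c_j$ has norm $2h$. At that moment let $b_0=b(z)$ and $b_1=\mu b'(z)$. These vectors are orthogonal and have norm $4h$. Moreover $n^\top b_1\ge0$ and $n^\top b_0\le8h^2$.

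If $q-c_j$ were frozen, a turn by $\phi\in[0,\pi/2]$ would change $n$ into
$$n_\phi=n-(1-\cos\phi)\,b_0+\sin\phi\;b_1 .$$
Its norm satisfies
$$\|n_\phi\|^2=4h^2+2(1-\cos\phi)(16h^2-n^\top b_0)+2\sin\phi\; n^\top b_1\ \ge\ 4h^2+16h^2(1-\cos\phi).$$
Hence $\|n_\phi\|\ge2h$ and $\|n_{\pi/2}\|>4h$.

During the spike, $q-c_j$ actually moves by at most $h$. So $\|w-c_j\|\ge h$ throughout the spike, and $\|w-c_j\|>3h$ at its end. Also $\|w-c_j\|\le 11h$ throughout, so every other center is at distance at least $2R-11h>3h$ from $w$.

While $\mu=0$, the distances change at rate at most $2V$. The next spike therefore starts at distance exactly $2h$, after a rest of at least $h/(2V)$. Induction completes the proof. ∎

### 3.2 Smooth path among reduced discs

Define
$$m=\min\Big\{R_0,\ \min_j\|w-c_j\|\Big\}\in[h,R_0].$$
If $m=R_0$, put $y=w$. If $m<R_0$, the minimum is attained by a unique $j$, and we put $y=c_j+R_0(w-c_j)/m$. The path $y$ is locally Lipschitz and $y(0)=q(0)$. Extend it by $y(t)=q(0)$ for $t<0$, and set
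$$x=M_\tau y,\qquad \tau=\frac{h}{48V}. \tag{6}$$

**Lemma 2.** *The path $x$ satisfies $x(0)=q(0)$, $\dot x(0)=0$, $\|x-c_j\|\ge R/2$ for all $j$, and*
$$\|x-y\|\le\frac{hR}{6m},\qquad \|\dot x\|\le\frac{16VR}{m},\qquad \|\ddot x\|\le\frac{1536\,RV^2}{h^2}. \tag{7}$$
*If $m=\|w-c_j\|<R_0$, then $\|x-c_j\|\le5R/6$ and $\|x-c_l\|\ge7R/6$ for all $l\neq j$.*

*Proof.* The initial values follow from the extension of $y$. Lemma 1 gives $\|\dot w-\dot c_j\|\le15V$. Thus $m$ is $15V$-Lipschitz, and on both branches
$$\|\dot y\|\le V+15VR_0/m\le16VR_0/m .$$
For $t'\ge 0$ in $[t-\tau,t]$ we have $m(t')\ge m(t)-15h/48\ge 2m(t)/3$. Hence $\|\dot y\|\le16VR/m(t)$ on the whole window. Lemma 9 and $m\ge h$ give (7).

In particular $\|x-y\|\le R/6$. The remaining claims follow from (4), because $\|y-c_j\|\ge R_0$ for every $j$, with equality for the nearest center when $m<R_0$. ∎

### 3.3 Soft projection

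We use a standard quadratic smoothing of $(-\sigma)_+$ (see Chen and Mangasarian, 1996):
$$\beta(\sigma)=\begin{cases}-\sigma,&\sigma\le-h,\\ (h-\sigma)^2/(4h),&|\sigma|\le h,\\ 0,&\sigma\ge h.\end{cases}$$
Both $\beta$ and $\lambda:=-\beta'$ are nonnegative and nonincreasing, and
$$\sigma+\beta(\sigma)=\beta(-\sigma),\qquad \lambda(\sigma)+\lambda(-\sigma)=1. \tag{8}$$
Put $\xi_j=x-c_j$, $\ell_j=\|\xi_j\|$, $g_j=\xi_j/\ell_j$ and $\sigma_j=\ell_j-R$. The reference is
$$p^*=x+\sum_j\beta(\sigma_j)\,g_j. \tag{9}$$
Call $j$ *active* if $\sigma_j<h$. Only active indices contribute to (9). With $\lambda_j=\lambda(\sigma_j)$, the Jacobian of the $j$-th term with respect to $\xi_j$ is
$$G_j=-\lambda_j\,g_jg_j^\top+\frac{\beta(\sigma_j)}{\ell_j}\,(I-g_jg_j^\top). \tag{10}$$

**Lemma 3.** *Suppose the centers are at least $2R$ apart, $h\le R/20$, and $\ell_j\ge R/2$ for all $j$. Then:*

1. *At most two indices are active, and $\|p^*-x\|\le h+\max_j(-\sigma_j)_+$.*
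2. *$\|p^*-c_j\|\ge R$ for every $j$.*
3. *$\beta(\sigma_j)/\ell_j\le\lambda_j$ for every $j$, and $\sum_j\|G_j\|=\sum_j\lambda_j\le1$.*

*Proof.* The triangle inequality gives $\ell_j+\ell_l\ge2R$, that is,
$$\sigma_l\ge-\sigma_j\qquad(l\ne j). \tag{11}$$

*Item 1.* Since $R+h<2R/\sqrt3$, Lemma 10 allows at most two active indices. If there is only one, use $\beta(\sigma)\le(-\sigma)_++h/4$. If $j$ and $l$ are both active, then (11) gives $|\sigma_j|<h$ and
$$\|p^*-x\|\le\beta(\sigma_j)+\beta(\sigma_l)\le\beta(\sigma_j)+\beta(-\sigma_j)=\frac{h^2+\sigma_j^2}{2h}\le h. \tag{12}$$

*Item 2.* Fix $j$, and suppose first that at most one index $l\ne j$ is active. By (8), (11) and monotonicity,
$$g_j^\top(p^*-c_j)\ \ge\ R+\sigma_j+\beta(\sigma_j)-\beta(\sigma_l)\ =\ R+\beta(-\sigma_j)-\beta(\sigma_l)\ \ge\ R .$$
The term $\beta(\sigma_l)$ is omitted if there is no such $l$.

If two indices other than $j$ are active, then $j$ is inactive. So $\ell_j\ge R+h$, and (12) gives the claim.

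*Item 3.* If $\sigma_j\le-h$, then $\lambda_j=1$ and $\beta(\sigma_j)=R-\ell_j\le\ell_j$. Otherwise $\beta(\sigma_j)=h\lambda_j^2\le\ell_j\lambda_j$. Thus (10) gives $\|G_j\|=\lambda_j$.

Always $\lambda_j\le1$. For two active indices, (8) and (11) give $\lambda_j+\lambda_l\le\lambda(\sigma_j)+\lambda(-\sigma_j)=1$. ∎

Item 2 loses no clearance, even when two discs touch. Item 3 says that the neighbors' accelerations enter $\ddot p^*$ with total weight at most one.

### 3.4 Closed loop

With any gains $k_p,k_v>0$, the control law is
$$u=\ddot p^*-k_p(p-p^*)-k_v(v-\dot p^*). \tag{13}$$
By Lemma 9, $\ddot p^*$ can be computed from present and past positions and velocities of the target and the neighbors.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $s>2r$, and let $0<\epsilon\le r$. There is an absolute constant $C$ such that, for any number of neighbors:*

1. *The controller (13) is safe.*
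2. *It is $\epsilon$-accurate.*
3. *Its input and velocity satisfy*
$$\|u\|\le\bar U:=\min\Big\{A,\frac{5V^2}{s-2r}\Big\}+C\,\frac{rV^2}{\epsilon^2},\qquad \|v\|\le\bar v:=700\,\frac{rV}{\epsilon}. \tag{14}$$

*Proof.* At $t=0$ we have $\ell_j\ge2r-\kappa>R+h$, so no index is active. Hence $p^*(0)=p(0)$ and $\dot p^*(0)=v(0)$, and (13) gives $p\equiv p^*$. By (4) and Lemma 2, Lemma 3 applies at all times.

*Item 1.* Lemma 3 and (4) give $\|p-p_j\|\ge R-\kappa>r$.

*Item 2.* For every point $\zeta$ and every $j$,
$$R-\|\zeta-c_j\|\le r-\|q-p_j\|+\tfrac52\kappa+\|\zeta-q\|\le D+\tfrac54h+\|\zeta-q\|. \tag{15}$$

Suppose $m=R_0$. Then $y=w$, so (7) and Lemma 1 give $\|x-q\|\le h/4+8h$. Item 1 of Lemma 3 and (15) with $\zeta=x$ yield
$$\|p-q\|\le h+D+\tfrac54h+2\|x-q\|\le D+19h .$$

Suppose $m=\|w-c_j\|<R_0$. By Lemma 2, only $j$ is active and $\sigma_j<-h$. Hence $p=c_j+Rg_j$. Let $\hat g=(w-c_j)/m=(y-c_j)/R_0$. By (7),
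$$\|g_j-\hat g\|\le 2\|x-y\|/R_0\le h/(2m).$$
Therefore
$$\|p-w\|=\|(R-m)g_j+m(g_j-\hat g)\|\le R-m+h/2 .$$
Now (15) with $\zeta=w$, together with $\|w-q\|\le8h$, gives $\|p-q\|\le D+18h$.

Since $\epsilon=20h$, (3) holds in both cases.

*Item 3.* The matrices $G_j$ are locally Lipschitz in time. Differentiating (9),
$$\dot p^*=\dot x+\sum_jG_j\dot\xi_j,\qquad \ddot p^*=\Big(I+\sum_jG_j\Big)\ddot x-\sum_jG_j\ddot c_j+\sum_j\dot G_j\dot\xi_j. \tag{16}$$
By (7), $\|\dot\xi_j\|\le17VR/h$. With Lemma 3 this gives $\|v\|\le33VR/h\le\bar v$.

The first two terms of $\ddot p^*$ have total norm at most $3072\,RV^2/h^2+\bar A$, by (4), (7) and Lemma 3.

For the third term, $\beta(\sigma_j)/\ell_j\le\lambda_j$ and $\ell_j\ge R/2$ imply
$$\Big|\frac{d}{dt}\frac{\beta(\sigma_j)}{\ell_j}\Big|\le\frac{4\lambda_j}{R}\|\dot\xi_j\|,\qquad \Big(\lambda_j+\frac{\beta(\sigma_j)}{\ell_j}\Big)\Big\|\frac{d}{dt}(g_jg_j^\top)\Big\|\le\frac{4\lambda_j}{R}\|\dot\xi_j\| .$$
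Hence (10) gives
$$\|\dot G_j\|\le|\dot\lambda_j|+8\lambda_j\|\dot\xi_j\|/R .$$

If $m<R_0$, Lemma 2 gives $|\sigma_j|\ge R/6>h$ for all $j$, so every $\dot\lambda_j$ vanishes. If $m=R_0$, then (7) gives $\|\dot\xi_j\|\le25V$. In that case $|\dot\lambda_j|\le25V/(2h)$ for the at most two active indices, and $\dot\lambda_j=0$ for the others. Using $\sum_j\lambda_j\le1$, we obtain in both cases
$$\sum_j\|\dot G_j\|\,\|\dot\xi_j\|\le\frac{625V^2}{h}+\frac{2312\,RV^2}{h^2}.$$
Finally, $\bar A\le\min\{A,5V^2/\gamma\}+2V^2/h$. Adding the bounds gives
$$\|u\|\le\min\{A,5V^2/\gamma\}+6000\,rV^2/h^2 .$$
This is (14) with $C=6000\cdot20^2$, a constant we have not optimized. ∎

**Corollary 5.** *In Theorem 4, let $\bar\delta\in(0,\pi/2)$ be a steering limit, and suppose*
$$v_0>\bar v,\qquad (v_0-\bar v)^2\sin\bar\delta>L\bar U .$$
*If $|\delta(0)|\le\bar\delta$ and $v_r(0)>0$, then the bicycle (1) realizes the closed-loop trajectory of its front axle with $|\delta|\le\bar\delta$, $v_r>0$ and bounded inputs $(a,\omega)$.*

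*Proof.* In the ground frame, the front axle of (1) has speed $v_r/\cos\delta$ and heading $\theta+\delta$. Write the required velocity as $v_0\rho+v=S(\cos\psi,\sin\psi)$. Then $|S-v_0|\le\bar v$, $|\dot S|\le\bar U$ and $|\dot\psi|\le\bar U/S$. Define
$$\dot\delta=\dot\psi-(S/L)\sin\delta,\qquad \theta=\psi-\delta,\qquad v_r=S\cos\delta .$$
These satisfy $\dot\theta=v_r\tan\delta/L$ and produce the required velocity. By hypothesis, $\dot\delta$ points strictly inward near $\delta=\pm\bar\delta$, so $|\delta|\le\bar\delta$ for all time. It follows that $v_r>0$ and that $\omega=\dot\delta$ and $a=\dot v_r$ are bounded. ∎

**Remark 1.** Theorem 4 accepts any decision layer whose target satisfies Assumption 2. In Tang and Xing (2026), the target is the leader's position plus a smooth function of an opinion with bounded value and rate. It is therefore Lipschitz, and $V$ can be enlarged to cover it. If $s>2r$ and the initial conditions of Assumption 2 hold, then (3) holds through every bifurcation of that opinion, whether or not the neighbors settle.

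**Remark 2.** Several ego vehicles can run (13) independently in the same traffic. Each stays within $r+\epsilon$ of its own target. They therefore remain safe from one another if their targets stay more than $3r+2\epsilon$ apart.

## 4. Fundamental limits

The results of this section apply to every controller in the sense of Section 2.2.

### 4.1 Acceleration

**Theorem 6.** *Let $\gamma=s-2r>0$, and consider a safe controller with $\|u\|\le U$.*

1. *If it has bounded error, then for every $\chi\in(0,r/2]$,*
$$U\ge\Big(1-\frac\gamma\chi-\frac{2\chi}r\Big)\min\Big\{A,\frac{V^2}{\chi}\Big\}.$$
2. *If it has bounded error, then $U\ge 2V^2(r-\sqrt3\,s/4)/s^2$.*
3. *If it is $\epsilon$-accurate with $\epsilon\le r/10$, then $U\ge rV^2/(40\epsilon^2)$.*

*Consequently, for $\epsilon\le r/10$,*
$$\frac1{60}\Big(\min\Big\{A,\frac{V^2}\gamma\Big\}+\frac{rV^2}{\epsilon^2}\Big)\ \le\ U^*\ \le\ \min\Big\{A,\frac{5V^2}\gamma\Big\}+C\,\frac{rV^2}{\epsilon^2}, \tag{17}$$
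*and*
$$A\ \le\ \lim_{\gamma\downarrow0}U^*\ \le\ A+C\,\frac{rV^2}{\epsilon^2}. \tag{18}$$

*Proof.* Take $p(0)=0$. In items 1 and 2, let $E$ be the error bound.

*Item 1.* Let $\alpha=\min\{A,V^2/\chi\}$ and $\Delta=\sqrt{\chi/\alpha}$. We may assume $U\le\alpha$. Take $q=Vt\,\eta$, and place a platoon at
$$(ks+f(t))\rho+2r\eta,\qquad k\in\mathbb Z,\quad |k|\le K,\qquad\text{where } Ks>E+\chi .$$

With $f\equiv0$, the ego vehicle reaches the line $\eta^\top p=2r$ at some time $T$. It starts at rest, so $UT^2/2\ge2r$, and hence $T>\Delta$.

Define two more scenarios. In them, $f$ is zero until $T-\Delta$, accelerates at $\pm\alpha$ until $T$, and then has constant velocity. They are admissible because $\alpha\Delta\le V$, and they have $f(T)=\pm\chi/2$.

By causality, the three ego trajectories agree until $T-\Delta$. At time $T$ they therefore differ pairwise by at most $U\Delta^2\le\chi$. Let $X^\pm$ be the values of $\rho^\top p(T)$ in the two new scenarios. In both, the ego vehicle is within $\chi$ of the line of the platoon, so safety requires
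$$|X^\pm\mp\chi/2-ks|>\sqrt{r^2-\chi^2}\ge r-\chi^2/r\qquad(|k|\le K).$$
Since $|X^\pm|\le E$, each number $X^\pm\mp\chi/2$ lies within $\gamma/2+\chi^2/r$ of an odd multiple of $s/2$. Thus $Y=X^+-X^--\chi$ lies within $\gamma+2\chi^2/r$ of a multiple of $s$.

That multiple is zero, because $|Y|\le2\chi$ and $2\chi+\gamma+2\chi^2/r<s$. Hence
$$\chi-U\Delta^2\le-Y\le\gamma+2\chi^2/r .$$
Dividing by $\Delta^2=\chi/\alpha$ proves the claim.

*Item 2.* The argument is a deterministic counterpart of the forest speed limits of Karaman and Frazzoli (2012). Take $q\equiv0$. Choose $T$ with $V':=V-2E/T>0$.

Let the neighbors form a finite strip of the triangular lattice of spacing $s$, moving at velocity $V\rho$. Start the strip far upstream. Make it large enough that its triangles cover the disc $\|p\|\le E$ during an interval $[t_1,t_1+T]$ with $t_1\ge s/V'$.

The mean of $V-\rho^\top v$ over this interval is at least $V'$. So at some time $t$ in it, the speed of the ego vehicle relative to the lattice is at least $V'$. Work in the lattice frame, and consider the tangent line to the trajectory at $t$. It meets a triangle containing $p(t)$.

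Either the line passes through a vertex, or it separates one vertex from the other two. In the second case, the distance of that vertex from the line plus the mean distance of the other two is at most the altitude $\sqrt3\,s/2$. In both cases some vertex is within $\sqrt3\,s/4$ of the line, and its foot on the line is within $s$ of $p(t)$.

By Taylor's formula, at some time $t'\ge0$ with $|t'-t|\le s/V'$, the ego vehicle is within
$$\sqrt3\,s/4+Us^2/(2V'^2)$$
of this vertex. Safety requires this quantity to exceed $r$. Letting $T\to\infty$ proves the claim.

*Item 3.* Take $q\equiv0$ and one neighbor, $p_1=(Vt-2r)\rho$. Let $X(\zeta)$ be the value of $\rho^\top p$ when $p_1=\zeta\rho$. For $|\zeta|\le r$, accuracy gives $\|p\|\le r-|\zeta|+\epsilon$. In particular $X(-9\epsilon)\le r-8\epsilon$.

At $\zeta=-3\epsilon$, safety gives $\|p+3\epsilon\rho\|^2>r^2$, so
$$6\epsilon\,X(-3\epsilon)>r^2-9\epsilon^2-(r-2\epsilon)^2=4r\epsilon-13\epsilon^2 .$$
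Hence $X(-3\epsilon)\ge2r/3-3\epsilon$. In the same way, $X(3\epsilon)\le-(2r/3-3\epsilon)$. Therefore
$$X(-9\epsilon)-2X(-3\epsilon)+X(3\epsilon)\le-r+\epsilon\le-0.9\,r .$$
The left side is a second difference with time step $6\epsilon/V$. Its magnitude is at most $36\,U\epsilon^2/V^2$, which proves the claim.

*Proof of (17) and (18).* The upper bounds come from Theorem 4. An $\epsilon$-accurate controller has bounded error, with $E=r+\epsilon$. Let $B_1=\min\{A,V^2/\gamma\}$ and $B_2=rV^2/\epsilon^2$. Item 3 gives $B_2\le40U$.

If $\gamma\le r/32$, item 1 with $\chi=4\gamma$ gives $B_1\le8U$. If $\gamma>r/32$, then $B_1\le32V^2/r\le0.32\,B_2$. In both cases $B_1+B_2\le60U$, which proves (17).

The limit in (18) exists because $U^*$ is nonincreasing in $\gamma$. Its lower bound is item 1 with $\chi=\sqrt{\gamma r}$. ∎

**Remark 3.** As $\gamma\downarrow0$, the bounds of items 1 and 2 tend to $A$ and to a number larger than $V^2/(15r)$, respectively. So in the narrow-gap limit both the neighbors' acceleration and a term of order $V^2/r$ are needed for any finite error bound.

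### 4.2 Spacing

**Theorem 7.** *Let $r,V,A>0$.*

1. *A safe controller exists if and only if $s>\sqrt3\,r$.*
2. *A safe controller with bounded error exists if and only if $s>2r$.*

*In both cases the input can be bounded independently of the number of neighbors. The impossibility statements hold with no bound on the input.*

*Proof.* Take $p(0)=0$.

*Item 1, sufficiency.* Set
$$h_0=\tfrac14\min\{s/\sqrt3-r,\ r\},\qquad \tau_0=\frac{\sqrt{(r+2h_0)^2+h_0^2}-(r+2h_0)}{V}\le\frac{h_0}{4V}.$$
We construct points $y_k$, starting from $y_0=0$, such that
$$\|y_k-p_j(k\tau_0)\|\ge r+2h_0\qquad\text{for all }j. \tag{19}$$
This holds for $k=0$ by Assumption 2.

By Lemma 10, at most two neighbors are closer than $r+4h_0$ to $y_k$ at time $k\tau_0$. Choose a unit vector $e$ with $e^\top(y_k-p_j(k\tau_0))\ge0$ for each of them, and put $y_{k+1}=y_k+h_0e$.

Along this segment, the distances to their positions at time $k\tau_0$ do not decrease, and they end at no less than $\sqrt{(r+2h_0)^2+h_0^2}$. The distances to the other positions stay at least $r+3h_0$. Each neighbor moves by at most $V\tau_0$ during the step, so (19) persists.

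Let $y(t)$ interpolate the points $y_k$ linearly at the times $k\tau_0$, with $y=0$ for $t<0$. This path is causal and satisfies $\|y-p_j\|\ge r+7h_0/4$. By Lemma 9, the trajectory $p=M_{\tau_0}y$ starts at rest and stays within $h_0/2$ of $y$. It is therefore safe, and its input is at most $2h_0/\tau_0^2$.

*Item 1, necessity.* Let $s\le\sqrt3\,r$. Take a triangular lattice of spacing $\sqrt3\,r$, with the origin at the center of one of its triangles. Let $H$ be a large triangle made of lattice triangles, containing the origin, whose boundary is at distance at least $N$ from it.

For each lattice point $n\in H$, place a neighbor at
$$p_n(t)=n+f(t)\,n/\|n\| .$$
Here $f$ decreases from $2r$ to $0$ in finite time, with $|\dot f|\le V$ and $|\ddot f|\le A$. Since $(n/\|n\|-n'/\|n'\|)^\top(n-n')\ge0$, we have $\|p_n-p_{n'}\|\ge\|n-n'\|\ge s$. With $q\equiv0$, this is a scenario.

Consecutive neighbors from the boundary of $H$ are at most $\sqrt3\,r(1+4r/N)$ apart. For large $N$ this is less than $2r$. Every point of the closed polygon $\Gamma(t)$ through these neighbors is then unsafe. The winding number of $\Gamma(t)$ around a safe ego vehicle is thus constant.

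Each point of $\Gamma(0)$ is within $2r<N$ of the corresponding point of $\partial H$, so this winding number is $\pm1$. When $f$ reaches zero, the ego vehicle is therefore inside $H$. But every point of $H$ is then within distance $r$ of a neighbor, a contradiction.

*Item 2.* Sufficiency is Theorem 4. If $s\le2r$, park six neighbors at the vertices of a regular hexagon of side $2r$ centered at the origin. Every point of its boundary is unsafe. A safe ego vehicle stays inside while the target $q=Vt\rho$ leaves. ∎

### 4.3 Continuous opinions

Call a controller *continuous* if, along every smooth one-parameter family of scenarios, $p$ is jointly continuous in time and in the parameter. By continuous dependence of solutions, this includes every controller given by differential equations that are locally Lipschitz on the safe set, have a fixed initial internal state, and have safe solutions for all time. Smooth opinion dynamics of any finite dimension, coupled with smooth barrier feedback, are of this kind whenever they are safe and well defined.

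The next result is a form of Buridan's principle (Lamport, 2012). It is also related to the obstruction that motivates hybrid obstacle avoidance (Sanfelice et al., 2006).

**Theorem 8.** *For any $r,s,V,A>0$, no continuous controller is safe with bounded error. This remains true if there is only one neighbor and the target is constant.*

*Proof.* Suppose such a controller has error bound $E$. Take $q\equiv0$ and $N>\max\{E,2r\}$. For $\nu\in[-1,1]$, let
$$p_1(t;\nu)=N\big(\cos\phi(t)\,\rho+\nu\sin\phi(t)\,\eta\big).$$
Here $\phi$ increases smoothly from $0$ to $\pi$ on $[0,T]$ and is constant afterwards. For large $T$, it can be chosen so that Assumption 1 holds for all $\nu$.

On the boundary of the rectangle $[0,T]\times[-1,1]$, the map $p_1$ has norm $N$ and winds once around the origin. Since $\|p\|\le E<N$, so does $p_1-p$. This map is continuous on the rectangle, so it vanishes somewhere. That contradicts safety. ∎

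Theorem 8 concerns guarantees that are uniform over scenarios, and it does not conflict with local or generic convergence. In Section 3, the required discontinuity is supplied by the spikes of $\mu$.

## 5. Conclusions

For a planar vehicle among neighbors with bounded motion, the spacing that the neighbors keep from one another decides what can be guaranteed. For $s\le\sqrt3\,r$, a collision can be forced. For $\sqrt3\,r<s\le2r$, the vehicle can stay safe but can be trapped. For $s>2r$, it can follow any admissible target to within $\epsilon$ of the best safe position at all times. The acceleration needed for this obeys (17) when $\epsilon\le r/10$, and it stays bounded as the gaps close.

The constant in the upper bound is large, so the results settle feasibility and scaling rather than practical tuning. They also assume equal circular safety zones, exact measurements and a start clear of traffic. Sharper constants, general vehicle shapes and measurement errors are left for future work.

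## Appendix

**Lemma 9.** *Let $f$ be locally Lipschitz and $F=M_\tau f$. Then*
$$\dot F(t)=\frac{f(t)-f(t-\tau)}\tau,\qquad \ddot F(t)=\frac{\dot f(t)-\dot f(t-\tau)}\tau\quad\text{a.e.}$$
*If $f$ is $\Lambda$-Lipschitz on $[t-\tau,t]$, then $\|F(t)-f(t)\|\le\Lambda\tau/2$ and $\|\dot F(t)\|\le\Lambda$. Moreover $\|\ddot F(t)\|\le2\Lambda/\tau$ whenever the second formula applies.*

*Proof.* The formulas follow by differentiating the integral, and they give the two derivative bounds. Averaging $\|f(t')-f(t)\|\le\Lambda(t-t')$ over the window gives the remaining bound. ∎

**Lemma 10.** *In a set of points with mutual distances at least $s$, at most two are at distance less than $s/\sqrt3$ from any given point.*

*Proof.* Take the given point as the origin. Any three points $n_1,n_2,n_3$ of the set satisfy
$$3s^2\le\sum_{j<l}\|n_j-n_l\|^2=3\sum_j\|n_j\|^2-\Big\|\sum_jn_j\Big\|^2\le9\max_j\|n_j\|^2 .$$
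So one of them has norm at least $s/\sqrt3$. ∎
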